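\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}[lem]{Definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\ee}{\mathfrak{e}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}

\begin{document}

\title{Sharp rates for the mean-field approximation of controlled SDDEs driven by fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the value $V$ of a mean-field control problem for a stochastic delay equation with the value $V_N$ of the centrally controlled $N$-particle problem. The noise is an additive fractional Brownian motion with Hurst parameter $H\in(0,1)$. The control is an additive drift with quadratic cost, and the particles interact through a smooth cost which need not be convex. Assume that the mean-field problem has finitely many optimal controls and that its cost grows quadratically away from them. We prove that $V-V_N=O(1/N)$ if the optimal control is unique or if $H=1/2$. If $H\ne1/2$ and the optimal controls have distinct initial values, then $N^{1/(2\max(H,1-H))}(V-V_N)$ converges to the value of a Gaussian selection problem. When there are exactly two optimal controls, we also compute the limit of $\sqrt N(V-V_N)$. We characterize when each limit is positive. For $H\neq1/2$, linear dynamics without delay and interaction through the mean, the rate $N^{-1/(2\max(H,1-H))}$ holds with no assumption on the optimal controls, and it is optimal. One delayed linear term can slow it to exactly $N^{-1/2}$.
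\end{abstract}

\section{Introduction}

A controlled system can have memory for two reasons: its drift may react with a delay, and its noise may have correlated increments. Fractional Brownian motion (fBm) is the standard model of the second kind. Maximum principles for this noise were studied in \cite{BHOS,HHS}, and in the mean-field case in \cite{BJ}. Douissi, Hilbert and Agram \cite{DHA} brought the two kinds of memory together in a mean-field control problem for stochastic delay differential equations (SDDEs); see also \cite{DWS}. Such a problem stands in for the control of a large finite population. We ask how accurate this substitution is.

For Brownian noise the question has been studied intensively. Convergence of the values was proved in \cite{Lacker,DPT}. In the Markovian case, rates without convexity were obtained in \cite{CDJS,DDJ}, and Munoz \cite{Munoz} found the optimal exponents for Wasserstein-Lipschitz costs. Two lines of work are closest to ours. Cardaliaguet, Jackson, Mimikos-Stamatopoulos and Souganidis \cite{CJMS} proved the rate $1/N$ for smooth data where the optimizer is unique and stable. For interaction through the mean, the question reduces to vanishing viscosity, and the rate $(\log N)/N$ follows from Chaintron and Daudin \cite{CD} and Cirant and Goffi \cite{CG}.

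Much less is known with memory. For Lipschitz path-dependent data and Brownian noise, Lauri\`ere and Talbi \cite{LT} obtain a logarithmic rate. For particles driven by fBm without control, see \cite{GLM}.

We show that fractional noise produces new rates. Suppose that the data are smooth and that the mean-field problem has finitely many optimal controls, with quadratic growth of the cost. These are assumptions (A1) and (A2) below. Write $V$ and $V_N$ for the mean-field and $N$-particle values, and put
\begin{equation}\label{tau}
h=\min(H,1-H),\qquad \tau_N=N^{-\frac1{2(1-h)}}=N^{-\frac{1}{2\max(H,1-H)}}.
\end{equation}
\begin{enumerate}
\item If the optimal control is unique, or if $H=1/2$, then $|V-V_N|\le C/N$ for any fixed delay (Theorem \ref{fast}).
\item If $H\ne1/2$ and there are several optimal controls with pairwise distinct initial values, then $(V-V_N)/\tau_N$ has a finite limit, which we identify. It is always positive for $H<1/2$. For $H>1/2$ it is positive unless a certain weighted mean is the same for all optimal controls (Theorem \ref{early}).
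\item If there are two optimal controls, then $\sqrt N(V-V_N)$ has an explicit limit. It is positive exactly when $H\ne1/2$, the controls separate at a positive time, and their later difference has nonzero conditional mean at that time (Theorem \ref{late}).
\end{enumerate}
For $H\ne1/2$, linear dynamics without delay and interaction through the mean, we prove $|V-V_N|\le C\tau_N$ without (A2) (Theorem \ref{global}). An example with the delayed linear drift of \cite{DHA} then has error of exact order $N^{-1/2}$ for every $H\ne1/2$, and $O(1/N)$ for $H=1/2$. In that example, the slow rate needs both kinds of memory.

The exponent has a simple explanation. The realized cost of each mean-field optimal control fluctuates at order $N^{-1/2}$, and a central controller tries to select the cheapest one. By time $t$ she has seen a fluctuation of order $t^hN^{-1/2}$, while her hesitation has cost order $t$. These balance at $t=\tau_N$. A delay can make hesitation free on a whole interval. A similar balance gives the transition time in zero-noise limits of singular differential equations \cite{DF,MG}.

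The main difficulty is to prove that no other use of the central information does better. We do not use a Hamilton--Jacobi equation on a space of measures. We condition the particle system on a random variable of small entropy, and view a randomly chosen particle as a mean-field control with a slightly perturbed noise. Conditioning of this kind comes from the theory of low-complexity Gibbs measures \cite{ChD,Austin}, and the perturbation is F\"ollmer's drift \cite{Follmer,Lehec}.

Our model is narrower than the general model of \cite{DHA} in several respects. The law enters only the cost, the noise coefficient is constant, and the control is an additive drift with quadratic cost. We now describe it.

\section{Statement of the problem}

Fix $T,\delta,\sigma>0$, $H\in(0,1)$ and a continuous function $x_0:[-\delta,0]\to\R^d$. We write $\|\cdot\|$ for the norm of $L^2([0,T];\R^d)$ and $|\cdot|_\infty$ for the supremum norm.

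Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space. Let $B^H(t)=\int_0^tK(t,s)\,dW(s)$ be the associated fBm, where $K$ is recalled in Section \ref{fbm}. The processes $W$ and $B^H$ generate the same filtration $(\F_t)$. An \emph{admissible control} is a progressively measurable process $u$, on any such space, with $\E\|u\|^2<\infty$. The filtration of the space may be larger than $(\F_t)$, so randomization is allowed. The state satisfies
\begin{equation}\label{state}
\begin{aligned}
dX(t)&=[b(t,X(t),X(t-\delta))+u(t)]\,dt+\sigma\,dB^H(t),&&t\in[0,T],\\
X(t)&=x_0(t),&&t\in[-\delta,0].
\end{aligned}
\end{equation}
The cost is
\[
J(u)=\frac12\E\|u\|^2+\int_0^Tf\big(t,\E[\psi(t,X(t),X(t-\delta))]\big)\,dt+g\big(\E[\chi(X(T))]\big),
\]
and $V=\inf_uJ(u)$. The functions $\psi$ and $\chi$ take values in a separable Hilbert space $\Y$, while $f(t,\cdot)$ and $g$ are real functions on $\Y$. Thus the cost may depend on infinitely many generalized moments. An individual cost is included as a coordinate on which $f$ or $g$ depends linearly.

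\medskip
\noindent\textbf{(A1)} The functions $b,\psi,\chi,f,g$ are continuous, and differentiable in the variables other than $t$. Their derivatives are jointly continuous, bounded, and Lipschitz in these variables uniformly in $t$.

\medskip
\noindent\textbf{(A2)} There are a finite family $(u^a)_{a\in A}$ of distinct optimal controls, which are nonanticipative functionals of $W$, and a constant $\kappa>0$ such that every admissible control satisfies
\[
J(u)\ge V+\kappa\min_{a\in A}\E\|u-u^a(W)\|^2 .
\]

We assume (A1) throughout, and (A2) everywhere except in Theorem \ref{global}. Section \ref{example} gives examples satisfying (A2).

Now let $W^1,\dots,W^N$ be independent Brownian motions, with joint filtration $(\F^N_t)$. An \emph{$N$-particle control} is a family $\mathbf u=(u^1,\dots,u^N)$ of square-integrable $(\F^N_t)$-progressive processes. Let $X^i$ solve \eqref{state} with control $u^i$ and noise $B^H(W^i)$. Put
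\begin{align*}
J_N(\mathbf u)=\E\Big[\frac1{2N}\sum_{i=1}^N\|u^i\|^2&+\int_0^Tf\Big(t,\avg\psi(t,X^i(t),X^i(t-\delta))\Big)dt\\
&+g\Big(\avg\chi(X^i(T))\Big)\Big],
\end{align*}
and $V_N=\inf_{\mathbf u}J_N(\mathbf u)$.

\medskip
\noindent\textbf{Problem:} Determine the behaviour of $V-V_N$ as $N\to\infty$.

\medskip
The positive constants $c,C$ may change from line to line. They depend on the data, including $H$, but never on $N$ or on the control under consideration.

\section{Generalities}

We collect here the facts that we need about the noise, relative entropy and the derivatives of the cost.

\subsection{Fractional Brownian motion}\label{fbm}

For $0<s<t$, the kernel is (see \cite{NVV,Nualart})
\[
K(t,s)=c_H\Big[\Big(\frac ts\Big)^{H-\frac12}(t-s)^{H-\frac12}-\big(H-\tfrac12\big)s^{\frac12-H}\int_s^tr^{H-\frac32}(r-s)^{H-\frac12}dr\Big],
\]
where $c_H>0$ is such that $\int_0^tK(t,s)^2ds=t^{2H}$. For $H=1/2$ we have $K=1$. Differentiating gives
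\begin{equation}\label{dK}
\partial_tK(t,s)=c_H\big(H-\tfrac12\big)(t/s)^{H-\frac12}(t-s)^{H-\frac32}.
\end{equation}
For $0<s<t\le T$ we also have
\begin{equation}\label{Kb}
|K(t,s)|\le C\big(s^{h-\frac12}+(t-s)^{H-\frac12}\big),\qquad
\lim_{s\downarrow0}s^{\frac12-h}K(t,s)=\bar c_H\,t^{(2H-1)^+},
\end{equation}
with $\bar c_H>0$. For $H>1/2$, integrate \eqref{dK} from $s$ to $t$; this gives $\bar c_H=c_H/2$. For $H<1/2$, bound the first term in the bracket by $(t-s)^{H-1/2}$ and substitute $r=sx$ in the second; this gives $\bar c_H=c_H(\frac12-H)\int_1^\infty x^{H-3/2}(x-1)^{H-1/2}dx$.

Put $k(s)=s^{h-1/2}+(T-s)^{H-1/2}$. For $r,t\in[0,T]$,
\begin{equation}\label{k2}
\int_0^rk(s)^2ds+\int_0^{r\wedge t}K(t,s)^2ds\le Cr^{2h}.
\end{equation}
For $\theta\in L^2([0,T];\R^d)$ we write $\I\theta(t)=\int_0^t\theta(s)ds$ and $K\theta(t)=\int_0^tK(t,s)\theta(s)ds$. The function $K\theta$ is continuous, and $|K\theta|_\infty\le T^H\|\theta\|$.

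\subsection{Relative entropy}\label{entropy}

\begin{definition}
A perturbed Brownian motion is a process $W=\tW+\I\theta$, where $\tW$ is a Brownian motion for a filtration $(\G_t)$, the process $\theta$ is $(\G_t)$-progressive, and the energy $\ee=\E\|\theta\|^2$ is finite.
\end{definition}

We use two results of F\"ollmer; see \cite{Follmer,Lehec}.
\begin{itemize}
\item[(F1)] The law of a perturbed Brownian motion has relative entropy at most $\ee/2$ with respect to Wiener measure.
\item[(F2)] Let $\mathbb Q$ be a probability on $\F^N_T$ with $\Ent(\mathbb Q|\PP)<\infty$. There are progressive processes $\theta^i$ such that $(W^i-\I\theta^i)_{i\le N}$ is an $(\F^N_t)$-Brownian motion under $\mathbb Q$, and $\sum_i\E_{\mathbb Q}\|\theta^i\|^2=2\Ent(\mathbb Q|\PP)$.
\end{itemize}
By (F1), the law of $W$ is absolutely continuous with respect to Wiener measure. Hence Wiener functionals can be evaluated at $W$, and It\^o integrals become integrals against the semimartingale $W$. In particular, $B^H(W)=B^H(\tW)+K\theta$.

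Let $U$ be a bounded functional of the path. Let $U_t$ be obtained from $U$ by integrating the increments after time $t$ against Wiener measure. Applying (F1) conditionally on $\G_t$, and then Pinsker's inequality, gives
\begin{equation}\label{pinsker}
\big|\E[U(W)\,|\,\G_t]-U_t(W)\big|\le\sup|U|\;\E\big[\|\theta\|^2\,\big|\,\G_t\big]^{1/2}.
\end{equation}
If only $|U|\le C(1+|B^H|_\infty)$, then $U$ is sub-Gaussian under Wiener measure by Fernique's theorem. The entropy inequality and (F1) then give
\begin{equation}\label{subg}
|\E U(W)-\E U(\tW)|\le C\sqrt\ee .
\end{equation}
Both bounds hold for Hilbert-valued $U$, by testing against unit vectors.

\subsection{Differentiability of the cost}

Let $\mathcal C$ be the space of continuous $\R^d$-valued paths on $[0,T]$ which start at zero. For $z\in\mathcal C$, let $x$ solve
\[
x(t)=x_0(0)+\int_0^tb(s,x(s),x(s-\delta))ds+z(t),\qquad x=x_0\text{ on }[-\delta,0].
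\]
On the Hilbert space $\MM=L^2([0,T];\Y)\times\Y$, whose elements are written $m=(m(\cdot),m')$, define
\[
\Psi(z)=\big(\psi(\cdot,x(\cdot),x(\cdot-\delta)),\chi(x(T))\big),\qquad F(m)=\int_0^Tf(t,m(t))dt+g(m').
\]
By (A1) and Gronwall's lemma, $\Psi:\mathcal C\to\MM$ and $F:\MM\to\R$ have bounded Lipschitz derivatives. Consequently, $G(Z)=F(\E\Psi(Z))$ has a Lipschitz derivative on $L^2(\Omega;\mathcal C)$. With this notation,
\[
J(u)=\tfrac12\E\|u\|^2+G(\I u+\sigma B^H),\qquad
J_N(\mathbf u)=\E\Big[\frac1{2N}\sum_{i=1}^N\|u^i\|^2+F(m^N)\Big],
\]
where $m^N=\frac1N\sum_i\Psi(\I u^i+\sigma B^H(W^i))$.

Given $m\in\MM$ and $z\in\mathcal C$, put $\lambda=\nabla F(m)$ and introduce the Hamiltonian
\[
\mathcal H(t,x,\bar x,p)=p\cdot b(t,x,\bar x)+\langle\lambda(t),\psi(t,x,\bar x)\rangle .
\]
The adjoint $P$ is the solution of the linear time-advanced equation
\[
\dot P(t)=-\partial_x\mathcal H(t)-\partial_{\bar x}\mathcal H(t+\delta)\mathbf 1_{\{t\le T-\delta\}},\qquad P(T)=D\chi(x(T))^*\lambda',
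\]
where $\mathcal H(t)$ is evaluated at $(x(t),x(t-\delta),P(t))$. This is a pathwise counterpart of the adjoint equation of \cite{DHA}; no fractional backward stochastic equation has to be solved. There is a constant $L$, independent of $m$ and $z$, such that $|P|,|\dot P|\le L$. Integration by parts against the linearized state equation gives, for $y\in\mathcal C$,
\begin{equation}\label{adj}
\langle\lambda,D\Psi(z)y\rangle=\int_0^TP\cdot dy:=P(T)\cdot y(T)-\int_0^T\dot P(t)\cdot y(t)\,dt .
\end{equation}
Taking $y=\sigma K\theta$ and using Fubini's theorem, we obtain
\begin{equation}\label{Q}
\begin{gathered}
\langle\lambda,D\Psi(z)\sigma K\theta\rangle=\int_0^TQ(s)\cdot\theta(s)\,ds,\\
Q(s)=\sigma\Big[K(T,s)P(T)-\int_s^TK(t,s)\dot P(t)\,dt\Big].
\end{gathered}
\end{equation}
By \eqref{Kb}, $|Q|\le Ck$.

Let $v'$ be the projection of $v\in\R^d$ onto the ball of radius $L$. Then $\frac12|v|^2-\frac12|v'|^2\ge L|v-v'|$. By \eqref{adj}, projecting every $u^i(t)$ in this way does not increase $J_N$. \emph{From now on, all $N$-particle controls satisfy $|u^i|\le L$.}

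For $a\in A$, put $Z^a=\I u^a+\sigma B^H$, $m^a=\E\Psi(Z^a)$ and $\lambda^a=\nabla F(m^a)$. Let $P^a$ and $Q^a$ correspond to $(m^a,Z^a)$. The first-order condition for optimality is
\begin{equation}\label{foc}
u^a(t)=-\E[P^a(t)\,|\,\F_t].
\end{equation}
We also define
\[
q^a(t)=\E[Q^a(t)\,|\,\F_t],\qquad
\xi^a=\tfrac12\big(\|u^a\|^2-\E\|u^a\|^2\big)+\langle\lambda^a,\Psi(Z^a)-m^a\rangle .
\]
We regard these as functionals of the Brownian path, with conditional expectations computed by integrating out future increments. Thus \eqref{foc} holds for every $t$, $|u^a|\le L$ and $|q^a|\le Ck$. Since $P^a$ is Lipschitz in time and $\F_{0+}$ is trivial, $u^a(t)$ tends in $L^2$ to the deterministic vector $u^a(0)$ as $t\downarrow0$.

\section{Lower selection principle}

In this section we show that a central controller can do essentially nothing better than select one of the $u^a$. For an $N$-particle control $\mathbf u$, put
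\[
M^a(t)=\avg\int_0^tq^a(W^i)\cdot dW^i,\qquad D^a(t)=\avg\int_0^t|u^i-u^a(W^i)|^2ds,
\]
and $m^{N,a}=\frac1N\sum_i\Psi(Z^a(W^i))$. By independence and \eqref{k2},
\begin{equation}\label{var}
\E|M^a(t)|^2\le Ct^{2h}/N,\qquad \E\max_a|m^{N,a}-m^a|^2\le C/N .
\end{equation}
We first deduce from quadratic growth that the optimal controls are stable under perturbations of the noise.

\begin{lem}\label{stab}
Under Wiener measure, $\xi^a=\int_0^Tq^a\cdot dW$. Moreover, for every perturbed Brownian motion,
\begin{equation}\label{stab1}
\Big|\E\int_0^TQ^a(W)\cdot\theta\,ds-\E\xi^a(W)\Big|\le C\ee,\qquad
\E\|u^a(W)-u^a(\tW)\|^2\le C\ee .
\end{equation}
\end{lem}

\begin{proof}
Apply \eqref{pinsker} to $Q^a(s)$. Since $k\in L^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{Qq}
\Big|\E\int_0^T(Q^a-q^a)(W)\cdot\theta\,ds\Big|\le C\sqrt\ee\int_0^Tk(s)\big(\E|\theta(s)|^2\big)^{1/2}ds\le C\ee .
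\end{equation}
The process $u^a(W)$ is an admissible control for the Brownian motion $\tW$. Its cost is
\[
\widetilde J=\tfrac12\E\|u^a(W)\|^2+F(m),\qquad m=\E\Psi\big(Z^a(W)-\sigma K\theta\big).
\]
By \eqref{subg}, $|m-m^a|\le C\sqrt\ee$. Expand $F$ at $m^a$ and $\Psi$ at $Z^a(W)$. Using \eqref{Q} and \eqref{Qq}, we obtain
\begin{equation}\label{Jt}
0\le\widetilde J-V=\E\xi^a(W)-\E\int_0^Tq^a(W)\cdot\theta\,ds+O(\ee).
\end{equation}

Let $\varphi$ be bounded and progressive on Wiener space. Under the corresponding Girsanov change of measure, the canonical process is a perturbed Brownian motion with $\theta=\varepsilon\varphi$. The density equals $1+\varepsilon\int_0^T\varphi\cdot dW+O(\varepsilon^2)$ in $L^2$. Letting $\varepsilon\to0$ from both sides in \eqref{Jt} gives, under Wiener measure,
\[
\E\Big[\xi^a\int_0^T\varphi\cdot dW\Big]=\E\int_0^Tq^a\cdot\varphi\,ds .
\]
Since $\xi^a$ is centered, the martingale representation theorem proves the first assertion.

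For a general perturbed Brownian motion, this representation and the bound $|q^a|\le Ck$ give $\E\xi^a(W)=\E\int_0^Tq^a(W)\cdot\theta\,ds$. The first inequality in \eqref{stab1} now follows from \eqref{Qq}. Also $\widetilde J-V\le C\ee$ by \eqref{Jt}. Hence (A2) provides $a'\in A$ with
\begin{equation}\label{aa}
\E\|u^a(W)-u^{a'}(\tW)\|^2\le C\ee .
\end{equation}

It remains to identify $a'$. Approximate $u^{a'}$ in mean square, under Wiener measure, by bounded Lipschitz maps from $\mathcal C$ to $L^2([0,T];\R^d)$. Together with \eqref{subg}, this shows that $\E\|u^{a'}(W)-u^{a'}(\tW)\|^2\to0$ as $\ee\to0$, uniformly over all perturbations. On the other hand, if $a'\ne a$, then \eqref{subg} gives $\E\|u^a(W)-u^{a'}(W)\|^2\ge c-C\sqrt\ee$. So \eqref{aa} forces $a'=a$ when $\ee$ is below a fixed positive threshold. Above this threshold, the second inequality in \eqref{stab1} follows from $|u^a|\le L$.
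\end{proof}

The next lemma extends (A2) to a perturbed noise. It also improves the growth constant to almost $1/2$ near time zero, which is needed for the exact asymptotics.

\begin{lem}\label{growth}
For every $\eta\in(0,1)$ there are $r\in(0,T]$ and $c,C>0$ with the following property. For every perturbed Brownian motion and every square-integrable $(\G_t)$-progressive $u$, some $a\in A$ satisfies
\begin{align*}
\tfrac12\E\|u\|^2+G\big(\I u+\sigma B^H(W)\big)\ge{}&V+\E\xi^a(W)+c\,\E\|u-u^a(W)\|^2\\
&+\frac{1-\eta}2\,\E\int_0^r|u-u^a(W)|^2ds-C\ee .
\end{align*}
\end{lem}

\begin{proof}
In this proof, $J$ is computed with the Brownian motion $\tW$. Choose $a$ minimizing $\E\|u-u^a(\tW)\|^2$. Put
\[
v=u-u^a(\tW),\qquad v_1=v\mathbf 1_{[0,r]},\qquad \widetilde Z=Z^a(\tW).
\]
By \eqref{adj} and \eqref{foc}, $DG(\widetilde Z)\I v_1=-\E\int_0^Tu^a(\tW)\cdot v_1\,ds$. Since $DG$ is Lipschitz and $|\I v_1|_\infty\le\sqrt r\|v\|$,
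\[
J(u)-V\ge J(u)-J(u-v_1)\ge\tfrac12\E\|v_1\|^2-C\sqrt r\,\E\|v\|^2 .
\]
Combine this with (A2), with weights $1-\eta/2$ and $\eta/2$. For $r$ small enough,
\begin{equation}\label{gr}
J(u)-V\ge\frac{1-\eta/2}2\,\E\|v_1\|^2+\frac{\eta\kappa}4\,\E\|v\|^2 .
\end{equation}

Replacing $B^H(\tW)$ by $B^H(W)$ changes the cost by
\[
G(\widetilde Z+\I v+\sigma K\theta)-G(\widetilde Z+\I v)\ge\E\langle\lambda^a,D\Psi(\widetilde Z)\sigma K\theta\rangle-C\big(\ee\,\E\|v\|^2\big)^{1/2}-C\ee .
\]
Lemma \ref{stab} gives $\E|Z^a(W)-\widetilde Z|_\infty^2\le C\ee$. Thus we may replace $\widetilde Z$ by $Z^a(W)$ on the right, with an error $O(\ee)$. By \eqref{Q} and \eqref{stab1}, the first term on the right is then $\E\xi^a(W)+O(\ee)$.

Add this bound to \eqref{gr} and absorb the square root by Young's inequality. Finally, replace $u^a(\tW)$ by $u^a(W)$ in the two quadratic terms, using \eqref{stab1} and the inequality $|x+y|^2\ge(1-\eta/2)|x|^2-2|y|^2/\eta$.
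\end{proof}

We can now pass to the particle system.

\begin{thm}[Lower selection principle]\label{lower}
Assume (A1) and (A2). For every $\eta\in(0,1)$ there are $r\in(0,T]$ and $c,C>0$ such that, for every $N$ and every $N$-particle control $\mathbf u$ bounded by $L$, there is an $A$-valued $\F^N_T$-measurable random variable $\alpha$ with
\[
J_N(\mathbf u)\ge V+\E\Big[M^\alpha(T)+cD^\alpha(T)+\frac{1-\eta}2D^\alpha(r)\Big]-\frac CN .
\]
\end{thm}

\begin{proof}
\textbf{Step 1: conditioning.} Let $\ell$ be a countably valued $\F^N_T$-measurable random variable with finite Shannon entropy $\Ent(\ell)$. Fix a value $l$ of positive probability. The measure $\PP(\cdot\,|\,\ell=l)$ has relative entropy $-\log\PP(\ell=l)$. Apply (F2) to it, and adjoin an independent uniform index $\iota\in\{1,\dots,N\}$, known at time zero. Then $W^\iota$ is a perturbed Brownian motion of energy
\[
\ee=-\frac2N\log\PP(\ell=l).
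\]
The process $u^\iota$ is progressive, and the mean of $\Psi(\I u^\iota+\sigma B^H(W^\iota))$ is $\E[m^N|\ell=l]$. By Lemma \ref{stab}, the mean of $\xi^a(W^\iota)$ is $\E[M^a(T)|\ell=l]$.

Let $a(l)$ be the index given by Lemma \ref{growth}, and set $\alpha=a(\ell)$. Since $\nabla F$ is Lipschitz,
\[
\E F(m^N)\ge\E F\big(\E[m^N|\ell]\big)-C\,\E\big|m^N-\E[m^N|\ell]\big|^2 .
\]
Averaging the inequality of Lemma \ref{growth} over $l$ therefore gives
\begin{equation}\label{step1}
J_N(\mathbf u)\ge V+\E\Big[M^\alpha(T)+cD^\alpha(T)+\frac{1-\eta}2D^\alpha(r)\Big]-C\mathcal R(\ell),
\end{equation}
where $c$ and $C$ do not depend on $\ell$, and
\[
\mathcal R(\ell)=\frac{\Ent(\ell)}N+\E\big|m^N-\E[m^N|\ell]\big|^2 .
\]

\textbf{Step 2: finitely many coordinates suffice.} Fix an orthonormal basis of $\MM$, and let $\Pi_n$ be the projection onto its first $n$ vectors. For $z\in\mathcal C$, define
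\[
\omega_n(z)=\sup\Big\{\frac{|(1-\Pi_n)(\Psi(\I v+z)-\Psi(\I v'+z))|}{\|v-v'\|}:\ v\ne v',\ |v|,|v'|\le L\Big\}.
\]
These functions are measurable and uniformly bounded. We claim that $\omega_n(z)\to0$ for each $z$.

The states $x,x'$ corresponding to $\I v+z$ and $\I v'+z$ range over a bounded equicontinuous family. By Gronwall's lemma, the quotients $y=(x-x')/\|v-v'\|$ are uniformly bounded and uniformly $\frac12$-H\"older. The integral form of the mean value theorem, applied to $\psi$ and $\chi$, expresses
\[
\frac{\Psi(\I v+z)-\Psi(\I v'+z)}{\|v-v'\|}
\]
as a continuous $\MM$-valued function of $(x,x',y)$. By the Arzel\`a--Ascoli theorem, these quotients form a relatively compact subset of $\MM$. This proves the claim. By dominated convergence,
\[
\bar\omega_n:=\E[\omega_n(\sigma B^H)^2]\longrightarrow0 .
\]

\textbf{Step 3: choice of $\ell$.} Let $a_*$ minimize $D^a(T)$, with ties broken by a fixed order. Put $D_*=D^{a_*}(T)$ and $\dd_*=\E D_*$. The Lipschitz property of $\Psi$ and \eqref{var} give
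\[
\E|m^N-m^{a_*}|^2\le C(\dd_*+1/N).
\]
Let $\ell$ consist of $a_*$ and the integer parts of the first $n$ coordinates of $\sqrt N(m^N-m^{a_*})$. An integer-valued variable $U$ satisfies $\Ent(U)\le1+\E|U|$, by comparison with the probability proportional to $e^{-|j|}$. Hence
\begin{equation}\label{ent}
\frac{\Ent(\ell)}N\le C_n\Big(\frac1N+\sqrt{\frac{\dd_*}N}\Big).
\end{equation}

The variable $\ell$ determines $m^{a_*}$, and it determines $\Pi_nm^N$ up to an error $\sqrt{n/N}$. Also, by the Cauchy--Schwarz inequality,
\[
|(1-\Pi_n)(m^N-m^{N,a_*})|^2\le D_*\cdot\avg\omega_n(\sigma B^H(W^i))^2 .
\]
The last average has mean $\bar\omega_n$ and variance at most $C/N$. Moreover $\E D_*^2\le4L^2T\dd_*$. Using \eqref{var} again, we obtain
\[
\E\big|m^N-\E[m^N|\ell]\big|^2\le2\bar\omega_n\dd_*+C\sqrt{\frac{\dd_*}N}+\frac{C_n}N .
\]
Combine this with \eqref{ent}. Fix $n$ large, independently of $N$ and $\mathbf u$, and apply Young's inequality. The error term in \eqref{step1} is then at most $\frac c2\dd_*+C/N$. Since $\dd_*\le\E D^\alpha(T)$, the theorem follows.
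\end{proof}

\section{Upper selection principle}

Conversely, a selection made with the information available at time $t$ can be implemented.

\begin{thm}[Upper selection principle]\label{upper}
Assume (A1) and (A2). Let $t\in[0,T]$, and let $\alpha$ be $A$-valued and $\F^N_t$-measurable. Let $\mathbf u$ be an $N$-particle control bounded by $L$, with $u^i=u^\alpha(W^i)$ on $(t,T]$ for all $i$. Then
\[
J_N(\mathbf u)\le V+\E\Big[M^\alpha(t)+\frac12D^\alpha(t)\Big]+Ct^2+\frac CN .
\]
If $D^\alpha(t)=0$ almost surely, the term $Ct^2$ can be omitted.
\end{thm}

\begin{proof}
Put $v^{a,i}=u^i-u^a(W^i)$. Expand $F$ at $m^a$ and $\Psi$ at $Z^a(W^i)$. On the event $\{\alpha=a\}$, the realized cost is at most
\[
V+M^a(T)+\Lambda^a+\frac12D^a(t)+\frac CN\sum_{i=1}^N|\I v^{a,i}|_\infty^2+C|m^{N,a}-m^a|^2,
\]
where
\[
\Lambda^a=\int_0^t\avg(u^a+P^a)(W^i)\cdot v^{a,i}\,ds .
\]
On this event, $|\I v^{a,i}|_\infty\le2Lt$. Given $\F^N_s$, the $N$ terms of the integrand at time $s$ are bounded and independent, and they are centered by \eqref{foc}. Therefore
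\[
\E\max_a|\Lambda^a|\le Ct/\sqrt N\le C(t^2+1/N).
\]
Finally, $\E M^\alpha(T)=\E M^\alpha(t)$, and \eqref{var} bounds the last term. If $D^\alpha(t)=0$, then $\Lambda^\alpha$ and all the $v^{\alpha,i}$ vanish.
\end{proof}

\section{Rates of convergence}

We now compare the two principles, beginning with the cases where selection gains almost nothing.

\begin{thm}\label{fast}
Under (A1) and (A2),
\[
-C/N\le V-V_N\le C/\sqrt N .
\]
If the optimal control is unique, or if $H=1/2$, then $|V-V_N|\le C/N$.
\end{thm}

\begin{proof}
The left inequality is Theorem \ref{upper} with $t=0$. The right inequality follows from Theorem \ref{lower} and \eqref{var}. If $A$ has one element, then $\E M^\alpha(T)=0$ in Theorem \ref{lower}, which gives the rate $1/N$.

If $H=1/2$, then \eqref{Q} gives $Q^a=\sigma P^a$, so $q^a=-\sigma u^a$. Hence $\E M^\alpha(T)=\E U^\alpha$, where
\[
U^a=\frac\sigma N\sum_{i=1}^N\int_0^T(u^i-u^a(W^i))\cdot dW^i .
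\]
This is the terminal value of a martingale with quadratic variation $\sigma^2D^a(T)/N$. Let $c$ be the constant of Theorem \ref{lower} and $\mu=2cN/\sigma^2$. Then $\E\exp(-\mu U^a-\mu cD^a(T))\le1$ for each $a$. By Jensen's inequality,
\[
\E\max_a\big(-U^a-cD^a(T)\big)\le\mu^{-1}\log|A|\le C/N .
\]
Theorem \ref{lower} completes the proof.
\end{proof}

\begin{rem}
If each $u^i$ depends only on $W^i$, then $\E F(m^N)\ge F(\E m^N)-C/N$. A uniformly chosen particle defines an admissible control, so $J_N(\mathbf u)\ge V-C/N$. Thus, up to $O(1/N)$, the gap $V-V_N$ is the benefit of sharing information among the particles.
\end{rem}

The index $\alpha$ in Theorem \ref{lower} may anticipate the future. The following lemma limits the resulting gain. For $|A|\ge2$, put
\[
\Gamma(t)=\min_{a\ne a'}\E\int_0^t|u^a-u^{a'}|^2ds .
\]

\begin{lem}\label{guess}
Let $\mathbf u$ be an $N$-particle control bounded by $L$. Let $\alpha$ be any $A$-valued random variable, and $\dd=\E D^\alpha(T)$. If $t\le t'\le T$ and $\Gamma(t)>0$, then
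\[
\E[M^\alpha(t)-M^\alpha(t')]\le\frac{C(t')^h}{\sqrt N}\Big(\sqrt{\frac{\dd}{\Gamma(t)}}+\frac{t}{\Gamma(t)\sqrt N}\Big).
\]
\end{lem}

\begin{proof}
Let $\alpha_t$ be an $\F^N_t$-measurable minimizer of $a\mapsto D^a(t)$. By Chebyshev's inequality, outside an event of probability at most $Ct^2/(N\Gamma(t)^2)$,
\[
\avg\int_0^t|u^a(W^i)-u^{a'}(W^i)|^2ds\ge\frac{\Gamma(t)}2\qquad\text{for all }a\ne a'.
\]
For $(a,a')=(\alpha,\alpha_t)$, the left side is at most $2D^\alpha(t)+2D^{\alpha_t}(t)\le4D^\alpha(T)$. Markov's inequality gives
\[
\PP(\alpha\ne\alpha_t)\le\frac{8\dd}{\Gamma(t)}+\frac{Ct^2}{N\Gamma(t)^2}.
\]
Since $\E[M^{\alpha_t}(t')-M^{\alpha_t}(t)]=0$, the quantity to be estimated is at most
\[
2\,\E\big[\mathbf 1_{\{\alpha\ne\alpha_t\}}\max_a|M^a(t')-M^a(t)|\big].
\]
We conclude by the Cauchy--Schwarz inequality and \eqref{var}.
\end{proof}

\subsection{Optimal controls which separate at time zero}

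Let $H\ne1/2$, so that $h<1/2$. Define
\[
\vartheta^a=
\begin{cases}
\sigma\bar c_H\,u^a(0),&H<1/2,\\[3pt]
\sigma\bar c_H(2H-1)\displaystyle\int_0^Tt^{2H-2}\,\E[u^a(t)]\,dt,&H>1/2.
\end{cases}
\]
By \eqref{Kb}, the function $t\mapsto s^{1/2-h}K(t,s)\mathbf 1_{\{t>s\}}$ tends to $\bar c_Ht^{(2H-1)^+}$ as $s\downarrow0$, both in $L^1([0,T])$ and at $t=T$. Hence, uniformly in the Brownian path,
\[
s^{\frac12-h}Q^a(s)\longrightarrow\sigma\bar c_H\Big[T^{(2H-1)^+}P^a(T)-\int_0^Tt^{(2H-1)^+}\dot P^a(t)\,dt\Big].
\]
By integration by parts and \eqref{foc}, this limit has expectation $-\vartheta^a$. Conditioning on $\F_s$ gives
\begin{equation}\label{q0}
s^{\frac12-h}q^a(s)\longrightarrow-\vartheta^a\quad\text{in }L^2\text{ as }s\downarrow0 .
\end{equation}

This leads to a Gaussian selection problem. Let $\widehat W$ be a $d$-dimensional Brownian motion, and $Y(R)=\int_0^Rs^{h-1/2}d\widehat W(s)$. Put
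\begin{equation}\label{S}
S_R=\sup_v\E\max_{a\in A}\Big[\vartheta^a\cdot Y(R)-\frac12\int_0^R|v(s)-u^a(0)|^2ds\Big],\qquad S=\sup_{R>0}S_R,
\end{equation}
where $v$ ranges over the square-integrable processes which are progressive for the filtration of $\widehat W$.

We shall use three elementary properties. First, by projection we may require $|v|\le L$. Second, allowing $v$ to depend also on an independent Brownian motion does not change $S_R$, as is seen by conditioning on that motion. Third, replacing the factor $\frac12$ by $\frac{1-\eta}2$ changes the value to $\rho^hS_{R/\rho}$, where $\rho=(1-\eta)^{-1/(1-h)}$. This follows from Brownian scaling, since $(1-\eta)\rho=\rho^h$.

\begin{thm}[The fractional rate]\label{early}
Assume (A1), (A2), $H\ne1/2$ and $|A|\ge2$. Suppose that the vectors $u^a(0)$, $a\in A$, are pairwise distinct. Then $S<\infty$ and
\[
\lim_{N\to\infty}N^{\frac1{2\max(H,1-H)}}\,(V-V_N)=S .
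\]
Moreover, $S>0$ if and only if the vectors $\vartheta^a$ are not all equal. In particular, $S>0$ when $H<1/2$.
\end{thm}

\begin{proof}
By \eqref{tau},
\begin{equation}\label{scale}
\tau_N^h/\sqrt N=\tau_N^{2h-1}/N=\tau_N,\qquad 1/N=o(\tau_N).
\end{equation}
Fix $R>0$, take $N$ large, and put
\[
t_0=R\tau_N,\qquad \widehat W(s)=(N\tau_N)^{-1/2}\sum_{i=1}^NW^i(\tau_Ns).
\]
By \eqref{q0} and the It\^o isometry,
\begin{equation}\label{MY}
-M^a(t_0)=\tau_N\,\vartheta^a\cdot Y(R)+o(\tau_N)\quad\text{in }L^2 .
\end{equation}
The continuity of $u^a$ at zero gives
\begin{equation}\label{u0}
\E\int_0^{t_0}|u^a(t)-u^a(0)|\,dt=o(\tau_N).
\end{equation}

\textbf{Step 1: lower bound for the gap.} Take $v$ as in \eqref{S}, with $|v|\le L$, and let $\alpha$ attain the maximum there. It is $\F^N_{t_0}$-measurable. Use the control $u^i(t)=v(t/\tau_N)$ on $[0,t_0]$, followed by $u^\alpha(W^i)$. Theorem \ref{upper}, \eqref{MY} and \eqref{u0} give
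\[
\frac{V-V_N}{\tau_N}\ge\E\max_a\Big[\vartheta^a\cdot Y(R)-\frac12\int_0^R|v-u^a(0)|^2ds\Big]-o(1).
\]
Hence $\liminf_N(V-V_N)/\tau_N\ge S$.

\textbf{Step 2: the gain after $t_0$.} Fix $\eta\in(0,1)$ and any control $\mathbf u$. Take $\alpha$, $r$ and $c$ from Theorem \ref{lower}, and put $\dd=\E D^\alpha(T)$. As the initial values are distinct, $\Gamma(t)/t$ is bounded below by a positive constant on $(0,T]$. Apply Lemma \ref{guess} between the successive points $t_j=2^jt_0\wedge T$, until $T$ is reached. Since $0<h<1/2$, summation gives
\[
\E[M^\alpha(t_0)-M^\alpha(T)]\le Ct_0^{h-\frac12}\sqrt{\dd/N}+C/N .
\]
By Young's inequality and \eqref{scale}, the right side is at most $c\dd+C_\eta R^{2h-1}\tau_N+C/N$. As soon as $t_0\le r$, Theorem \ref{lower} therefore yields
\begin{equation}\label{head}
V-J_N(\mathbf u)\le\E\max_a\Big[-M^a(t_0)-\frac{1-\eta}2D^a(t_0)\Big]+C_\eta R^{2h-1}\tau_N+\frac{C_\eta}N .
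\end{equation}

\textbf{Step 3: the gain before $t_0$.} Let $v(s)=\frac1N\sum_iu^i(\tau_Ns)$. By Jensen's inequality and \eqref{u0},
\[
D^a(t_0)\ge\tau_N\int_0^R|v-u^a(0)|^2ds-o(\tau_N),
\]
where the error is in $L^1$ and is uniform in $\mathbf u$. After an orthogonal change of coordinates, the rescaled filtration is generated by $\widehat W$ and an independent Brownian motion. Thus \eqref{MY}, \eqref{head} and the properties stated after \eqref{S} give
\[
\limsup_{N\to\infty}\frac{V-V_N}{\tau_N}\le\rho^hS_{R/\rho}+C_\eta R^{2h-1}.
\]
The right side is finite, so $S<\infty$ by Step 1. Bound $S_{R/\rho}$ by $S$, let $R\to\infty$, and then let $\eta\to0$. This proves the convergence.

If all the $\vartheta^a$ are equal, then $S_R=0$, because $Y(R)$ is centered. Otherwise, the choice $v=0$ gives $S_R\ge cR^h-L^2R/2$, which is positive for small $R$.
\end{proof}

\begin{rem}
If $A=\{1,2\}$, we may project $v$ onto the line through $u^1(0)$ and $u^2(0)$, and retain only the component of $\widehat W$ along $\vartheta^1-\vartheta^2$. Brownian scaling then gives
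\[
S=\mathfrak s_h\,|\vartheta^1-\vartheta^2|^{\frac1{1-h}}\,|u^1(0)-u^2(0)|^{-\frac{2h}{1-h}},
\]
where $\mathfrak s_h$ depends only on $h$. In particular, it is the same for $H$ and $1-H$.
\end{rem}

\subsection{Optimal controls which separate later}

Let $A=\{1,2\}$, and let $t_*=\max\{t:\Gamma(t)=0\}\in[0,T)$ be the time at which the two optimal controls separate. Put
\[
\Sigma^2=\sigma^2\,\E\int_0^{t_*}\Big|\int_{t_*}^T\partial_tK(t,s)\,\E[u^1(t)-u^2(t)\,|\,\F_s]\,dt\Big|^2ds .
\]

\begin{thm}\label{late}
Assume (A1) and (A2), with exactly two optimal controls. Then $\Sigma^2<\infty$ and
\[
\lim_{N\to\infty}\sqrt N\,(V-V_N)=\sqrt{\Sigma^2/(2\pi)} .
\]
The limit is positive if and only if $H\ne1/2$, $t_*>0$, and
\begin{equation}\label{pred}
\E\int_{t_*}^T\big|\E[u^1(t)-u^2(t)\,|\,\F_{t_*}]\big|^2dt>0 .
\end{equation}
\end{thm}

\begin{proof}
Fix $s<t_*$. For $t\ge s$, put
\[
y(t)=\E[P^1(t)-P^2(t)\,|\,\F_s]=-\E[u^1(t)-u^2(t)\,|\,\F_s].
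\]
This function is Lipschitz and vanishes on $[s,t_*]$. Integration by parts in \eqref{Q} gives
\[
q^1(s)-q^2(s)=\sigma\int_{t_*}^T\partial_tK(t,s)\,y(t)\,dt .
\]
Thus $\Sigma^2=\Theta(t_*)<\infty$, where $\Theta(t)=\E\int_0^t|q^1-q^2|^2ds$. By the central limit theorem and the uniform integrability given by \eqref{var},
\begin{equation}\label{clt}
\sqrt N\,\E\max_a(-M^a(t))=\frac{\sqrt N}2\,\E|M^1(t)-M^2(t)|\longrightarrow\sqrt{\Theta(t)/(2\pi)} .
\end{equation}

Let $\alpha$ minimize $M^a(t_*)$. The control $u^i=u^\alpha(W^i)$ is adapted, because $u^1=u^2$ before $t_*$. Theorem \ref{upper}, with $D^\alpha=0$, and \eqref{clt} give the required lower bound.

For $t>t_*$ we have $\Gamma(t)>0$. Theorem \ref{lower}, Lemma \ref{guess} with $t'=T$, and Young's inequality give
\[
V-V_N\le\E\max_a(-M^a(t))+C_t/N .
\]
Use \eqref{clt} and let $t\downarrow t_*$. This gives the upper bound.

It remains to study positivity. If $H=1/2$, or $t_*=0$, or \eqref{pred} fails, then $\Sigma^2=0$ by its definition. Conversely, suppose that $H\ne1/2$, $t_*>0$ and $\Sigma^2=0$. Let $r<t_*$, let $\zeta$ be bounded and $\F_r$-measurable, and put $\phi(t)=t^{H-1/2}\,\E[\zeta(u^1(t)-u^2(t))]$. By \eqref{dK},
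\[
\int_{t_*}^T(t-s)^{H-\frac32}\phi(t)\,dt=0
\]
for almost every $s\in(r,t_*)$, and hence for every such $s$ by continuity. Differentiate repeatedly at one such $s$. This shows that $(t-s)^{H-3/2}\phi(t)$ is orthogonal on $[t_*,T]$ to all polynomials in $1/(t-s)$. By the Weierstrass theorem, $\phi=0$ almost everywhere. Hence $\E[u^1(t)-u^2(t)\,|\,\F_r]=0$ for almost every $t>t_*$. Letting $r\uparrow t_*$ shows that \eqref{pred} fails.
\end{proof}

\section{Applications}

We turn to linear dynamics with interaction through the mean, where the role of the delay can be isolated.

\subsection{Interaction through the mean without delay}

In this subsection (A2) is not assumed. The optimal controls may be degenerate, and there may be infinitely many of them.

\begin{thm}\label{global}
Let $H\ne1/2$ and $\Y=\R^d$. Let $\psi(t,x,\bar x)=\chi(x)=x$, and $b(t,x,\bar x)=\beta(t)x$ for a continuous matrix-valued function $\beta$. For all $f$ and $g$ satisfying (A1),
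\[
-C/N\le V-V_N\le CN^{-\frac1{2\max(H,1-H)}} .
\]
The exponent in the upper bound cannot be improved in this class.
\end{thm}

\begin{proof}
\textbf{Step 1: reduction to the average.} The map $\Psi$ is now affine. Put $j(v)=\frac12\|v\|^2+F(\Psi(\I v))$ for deterministic $v$. By Jensen's inequality, $V=\inf j$. Let $\bar W=N^{-1/2}\sum_iW^i$, $\bar B=B^H(\bar W)$ and $\bar u=\frac1N\sum_iu^i$. Then
\[
m^N=\Psi(\I\bar u+\sigma N^{-1/2}\bar B).
\]
Taking all the $u^i$ equal to one deterministic control, and expanding to second order, gives $V_N\le V+C/N$.

For a general control, let $p$ be the adjoint corresponding to $z=\I\bar u$ and $m=\Psi(\I\bar u)$. Let $\Delta=j(\bar u)-V\ge0$. By Jensen's inequality and \eqref{adj},
\begin{equation}\label{red}
J_N(\mathbf u)-V\ge\E\Delta+\frac\sigma{\sqrt N}\,\E\int_0^Tp\cdot d\bar B-\frac CN .
\end{equation}
The gradient of $j$ is Lipschitz, and it equals $\bar u+p$ at $\bar u$. One step of gradient descent therefore shows that $\|\bar u+p\|^2\le C\Delta$.

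\textbf{Step 2: predicting the adjoint.} For $\pi\in\R^d$, let $(x^\pi,p^\pi)$ solve the initial value problem
\[
\dot x=\beta x-p,\qquad\dot p=-\beta^*p-\nabla f(t,x),\qquad x(0)=x_0(0),\quad p(0)=\pi .
\]
This is the step which needs the absence of delay. Write $|p|_1=|p|_\infty+|\dot p|_\infty$. Gronwall's lemma gives $|p^\pi-p^{\pi'}|_1\le C|\pi-\pi'|$. Since $p^\pi(0)=\pi$, it follows that
\begin{equation}\label{obs}
\int_0^t|p^\pi-p^{\pi'}|^2ds\ge ct\,|\pi-\pi'|^2,\qquad 0\le t\le T .
\end{equation}

Now take $\pi=p(0)$, where $p$ is the random adjoint of Step 1. This adjoint and its state solve the system above, with the extra term $\bar u+p$ in the first equation. Hence
\[
|p-p^\pi|_1^2+\|\bar u+p^\pi\|^2\le C\Delta .
\]
Let $\pi_t$ be an $\F^N_t$-measurable minimizer of $\int_0^t|\bar u+p^{\pi'}|^2ds$ over $|\pi'|\le L$. Since $|\pi|\le L$, inequality \eqref{obs} gives $ct|\pi-\pi_t|^2\le4\|\bar u+p^\pi\|^2$. Thus
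\begin{equation}\label{predict}
|p-p^{\pi_t}|_1^2\le C\Delta/t .
\end{equation}

\textbf{Step 3: summing over scales.} Put $t_{-1}=0$ and $t_n=2^n\tau_N\wedge T$ for $n\ge0$, until $T$ is reached. Write $\bar B=\sum_{n\ge-1}B_n$, where
\[
B_n(t)=\int_{t_n\wedge t}^{t_{n+1}\wedge t}K(t,s)\,d\bar W(s).
\]
Define integrals against $B_n$ by the formula in \eqref{adj}. By \eqref{k2}, there are random variables $\zeta_n$ with $\E\zeta_n^2\le Ct_{n+1}^{2h}$ such that $|\int_0^T\phi\cdot dB_n|\le|\phi|_1\zeta_n$ for all Lipschitz $\phi$. The process $B_n$ is centered and independent of $\F^N_{t_n}$. Hence $\E\int_0^Tp^{\pi_{t_n}}\cdot dB_n=0$ for $n\ge0$. Using $|p|_1\le2L$ for $n=-1$, and \eqref{predict} for $n\ge0$, we obtain
\[
\Big|\E\int_0^Tp\cdot d\bar B\Big|\le C\tau_N^h+C\sqrt{\E\Delta}\sum_{n\ge0}(2^n\tau_N)^{h-\frac12}\le C\tau_N^h+C\tau_N^{h-\frac12}\sqrt{\E\Delta}.
\]
Insert this in \eqref{red}. Young's inequality and \eqref{scale} give $J_N(\mathbf u)\ge V-C\tau_N$.

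The optimality of the exponent follows from Theorem \ref{ex}(ii) below, with $\beta=0$.
\end{proof}

\subsection{A double-well problem with delay}\label{example}

We take $d=1$ and use the drift of the linear-quadratic example in \cite{DHA}:
\[
dX(t)=[\beta(t)X(t-\delta)+u(t)]\,dt+\sigma\,dB^H(t),\qquad x_0=0,
\]
where $\beta$ is continuous. The population is rewarded for moving its mean in either direction:
\[
J(u)=\frac12\E\|u\|^2-\nu\sqrt{1+(\E X(T))^2}.
\]
Assumption (A1) holds. Let $y$ solve
\[
y(t)=1+\int_{(t+\delta)\wedge T}^T\beta(s)y(s)\,ds ,
\]
and assume $\nu\|y\|^2>1$. By \eqref{adj}, $m:=\E X(T)=\int_0^Ty\,\E u\,dt$. Consequently,
\[
J(u)=w(m)+\frac12\E\Big\|u-\frac{m\,y}{\|y\|^2}\Big\|^2,\qquad w(m)=\frac{m^2}{2\|y\|^2}-\nu\sqrt{1+m^2}.
\]
The minimizers of $w$ are $\pm m_*$, where $m_*=(\nu^2\|y\|^4-1)^{1/2}$. We have $w''(\pm m_*)>0$, and $w$ grows quadratically at infinity. Thus $w(m)-w(m_*)\ge c(|m|-m_*)^2$, and (A2) holds with the two controls
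\[
u^\pm=\pm m_*\,y/\|y\|^2 .
\]

\begin{thm}\label{ex}
In this problem, with $\nu\|y\|^2>1$, the following hold.
\begin{enumerate}
\item[(i)] If $H=1/2$, then $V-V_N=O(1/N)$ for every $\beta$.
\item[(ii)] If $H\ne1/2$ and $\beta\ge0$, then $N^{1/(2\max(H,1-H))}(V-V_N)$ has a finite positive limit.
\item[(iii)] Let $H\ne1/2$ and $T>3\delta/2$. Suppose that $\beta$ vanishes on $[0,T-\delta/2]$, is negative on $(T-\delta/2,T)$, and satisfies $\int_0^T\beta\,dt=-1$. Then $\sqrt N(V-V_N)$ has a finite positive limit.
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) follows from Theorem \ref{fast}.

In (ii) we have $y\ge1$. Hence $u^+(0)\ne u^-(0)$ and $\vartheta^+=-\vartheta^->0$, and Theorem \ref{early} applies.

In (iii), $y=1$ on $[T-\delta,T]$, which contains the support of $\beta$. Therefore $y(t)=1+\int_{(t+\delta)\wedge T}^T\beta\,ds$. This function vanishes on $[0,T-3\delta/2]$ and is positive afterwards. So $t_*=T-3\delta/2>0$. Since $u^+-u^-$ is deterministic and nonzero after $t_*$, condition \eqref{pred} holds, and Theorem \ref{late} applies.
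\end{proof}

\begin{rem}
Assumption (A2) also covers nonlinear individual costs. For the same dynamics, let $J(u)=J_0(u)+g(\E X(T))$, where
\[
J_0(u)=\frac12\E\|u\|^2+\E\int_0^T\psi_0(t,X(t),X(t-\delta))\,dt,
\]
the function $\psi_0(t,\cdot,\cdot)$ is convex, and $\psi_0$ and $g$ satisfy (A1). The functional $J_0$ is strongly convex with Lipschitz gradient. Under the affine constraint $\E X(T)=m$, it therefore has a unique minimizer $u_m$, which is Lipschitz in $m$. By Jensen's inequality, $u_m$ is adapted to $(\F_t)$. Every control satisfying the constraint obeys $J(u)\ge J(u_m)+\frac12\E\|u-u_m\|^2$. So (A2) holds whenever the real function $m\mapsto J(u_m)$ has finitely many minimizers and grows quadratically away from them.
\end{rem}

\end{document}
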